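# A Sharp Global Convergence Condition for Wang's Eighth-Order Method on Convex Scalar Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's three-step method solves a scalar equation with order eight from three values of $F$ and two values of $F'$. We ask when it converges, as Newton's method does, from every point to the right of the zero of an increasing convex function. It does so for all such functions with $(F')^{-\sigma}$ convex if and only if $\sigma\le14$. For smooth functions, the limiting condition reads $F'F'''\le15(F'')^2$. The convergence is then monotone, while for every larger exponent some smooth function in the class produces a cycle of period two. The proof rests on a comparison theorem that decides monotonicity for arbitrary nonnegative weights. Damping the weights gives eighth-order methods with the same number of evaluations and any prescribed threshold above 14. In contrast, a method that uses these data and is monotone under convexity alone has order at most six. For real polynomials, we find the largest sector of zeros that guarantees monotone convergence to the rightmost real zero. For coupled systems, Wang's method can lose monotonicity even on a quadratic map of the plane.

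**Keywords:** nonlinear equations; iterative methods; global convergence; monotone convergence; Fourier conditions

## 1. Introduction

Many computational problems lead to an equation

$$F(x)=0,$$

where $F:Q\subset Q_1\to Q_2$ is a Fréchet differentiable map between Banach spaces. Convergence theorems for iterative solvers usually require a good starting point. A classical exception is Fourier's theorem [1]: for an increasing convex function of one variable, Newton's iterates decrease to the zero from any point on its right. Higher-order methods may step over the zero and lose this guarantee.

Sufficient conditions for monotone convergence are known for several such methods. Davies and Dawson [2] treated Halley's method for functions with real zeros. The condition $F'F'''\le\frac32(F'')^2$ suffices for Halley's method [3], and $F'F'''\le3(F'')^2$ suffices for Chebyshev's method in Fourier's setting [4]. The closest result to ours that we know is due to Păvăloiu and Cătinaş [5]. Their Aitken–Newton method has order eight, uses five evaluations, and converges monotonically in Fourier's setting when $F'F'''<3(F'')^2$.

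This paper concerns the methods given, for $n=0,1,2,\ldots$, by

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
A_n&=F'(x_n)^{-1}\big(F'(x_n)-F'(y_n)\big),\\
z_n&=y_n-H(A_n)F'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-K(A_n)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{1}$$

Wang's method [6] is the case $\alpha=\frac54$, $\beta=\frac32$ of the weights

$$H(A)=I+A+\alpha A^2,\qquad K(A)=I+A+\beta A^2.\tag{2}$$

For scalar equations, it is also the member $d=0$ of the family

$$H_d(A)=1+A+A^2+\tfrac14A^2(1-A)^d,\qquad K_d(A)=1+A+A^2+\tfrac12A^2(1-A)^d,\tag{3}$$

where $d\ge0$ is real and $A<1$.

Argyros, John and Regmi [7] proved local and semi-local theorems for Wang's method from hypotheses on $F'$ alone. Their results require a small initial error or a small initial Newton step. We ask which hypothesis on $F'$ removes the smallness requirement.

The functions

$$F(x)=x+x^2+cx^3,\qquad c>0,\tag{4}$$

illustrate the question. They are increasing and convex on $[0,\infty)$. For $c>2$, all the conditions quoted above fail, and the methods of Halley and Chebyshev step over the zero. We shall see that Wang's method converges monotonically from every $x_0>0$ for all $c\le10$, and that it steps over the zero when $c$ is slightly larger.

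Our main result explains this threshold. On increasing convex functions with $(F')^{-\sigma}$ convex, the method with weights (3) always converges from the right of the zero if and only if

$$\sigma\le14+3d.$$

Convexity of a negative power of $F'$ is the hypothesis used in [3,4], with exponents $\frac12$ and $2$. For smooth functions, it means $F'F'''\le(\sigma+1)(F'')^2$. Thus, at the order and number of evaluations of [5], the constant 3 is replaced by 15 for Wang's method, and by any larger finite constant for a suitable $d$. We also show that the extra hypothesis cannot be dropped for any monotone eighth-order method using these data. This obstruction comes from monotonicity, unlike the general order bounds in [8,9].

Section 2 computes the local error. Section 3 proves global convergence, and Section 4 establishes its limits. Section 5 treats polynomials, Section 6 gives examples, and Section 7 concludes. Unless stated otherwise, $Q_1=Q_2=\mathbb R$.

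## 2. Local Convergence

The order eight for $d=0$ is due to Wang [6]. We derive the error equation because its sign is needed later.

Let $F$ be of class $C^3$ near a simple zero. Normalize $x^*=0$ and $F'(0)=1$, and put $c_j=F^{(j)}(0)/j!$. One iteration from a small $t$ produces $y$, $A$, $z$ and $x_+$, where

$$y=c_2t^2+2(c_3-c_2^2)t^3+o(t^3),\qquad A=2c_2t+(3c_3-6c_2^2)t^2+o(t^2).$$

Consequently,

$$c_2y-\tfrac14A^2=c_2(4c_2^2-c_3)t^3+o(t^3),\qquad A^3=8c_2^3t^3+o(t^3).\tag{5}$$

For the weights (2) and (3), both $(1-A)H(A)$ and $(1-A)K(A)$ equal $1+O(t^2)$. Since $1/F'(t)=(1-A)/F'(y)$, we get

$$\begin{aligned}
z&=y\,\big[1-(1-A)H(A)+c_2y+O(t^4)\big],\\
x_+&=z\,\big[1-(1-A)K(A)+2c_2y+O(t^4)\big].
\end{aligned}\tag{6}$$

For the weights (2), this gives

$$z=(5-4\alpha)c_2^3t^4+O(t^5),\qquad x_+=z\,\big[(6-4\beta)c_2^2t^2+O(t^3)\big].\tag{7}$$

For the weights (3), we have

$$\begin{aligned}
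(1-A)H_d(A)&=1+\tfrac14A^2-\tfrac{d+5}4A^3+O(A^4),\\
(1-A)K_d(A)&=1+\tfrac12A^2-\tfrac{d+3}2A^3+O(A^4).
\end{aligned}$$

Substituting these expansions and (5) into (6) proves the following.

**Theorem 1.** *Let $F$ be of class $C^3$ near the simple zero $0$, normalized as above. For the weights (3),*

$$\begin{aligned}
z&=c_2^2\big((14+2d)c_2^2-c_3\big)t^5+o(t^5),\\
x_+&=2c_2^3\big((14+2d)c_2^2-c_3\big)\big((10+2d)c_2^2-c_3\big)t^8+o(t^8).
\end{aligned}$$

*In particular, suppose that $c_2>0$ and that $\kappa=F'(0)F'''(0)/F''(0)^2=3c_3/(2c_2^2)$ satisfies*

$$15+3d<\kappa<21+3d.\tag{8}$$

*Then $x_+<0<z<y<t$ for all sufficiently small $t>0$.*

## 3. Global Convergence

Fix $\sigma>1$. We impose the following conditions.

$(C_1)$ $x^*<x_0$, $F\in C^1[x^*,x_0]$, $F(x^*)=0$, and $F'>0$ on $(x^*,x_0]$.

$(C_2)$ $F'$ is non-decreasing on $[x^*,x_0]$.

$(C_3)$ $(F')^{-\sigma}$ is convex on $(x^*,x_0]$.

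Let $H,K:[0,1)\to[0,\infty)$ be arbitrary weights. For $0<A<1$ and $\tau\ge0$, put $q=1-A$ and

$$B=\frac{q^\sigma-1+\sigma A}{\sigma(\sigma-1)}=\int_0^A(A-u)(1-u)^{\sigma-2}\,\mathrm du,\qquad \rho_A(\tau)=q\,(1+\sigma B\tau)^{-1/\sigma}.$$

The function $\rho_A$ is positive, strictly decreasing and convex. The condition on the weights is:

$(C_4)$ For every $A\in(0,1)$,

$$\begin{aligned}
g_1(A)&:=1-\int_0^{H(A)}\rho_A(\tau)\,\mathrm d\tau\ge0,\\
g_2(A)&:=1-K(A)\int_0^1\rho_A\big(H(A)+\theta K(A)g_1(A)\big)\,\mathrm d\theta\ge0.
\end{aligned}$$

**Note:**

1. We call the method *monotone* if $x^*\le x_{n+1}\le z_n\le y_n\le x_n$ for all $n$. The iteration stops if $x_n=x^*$. Multiple zeros are allowed.
2. A power greater than one of a positive convex function is convex. Hence $(C_3)$ becomes weaker as $\sigma$ grows.
3. The other sign patterns in Fourier's theorem reduce to this one by reflecting $x$ or $F$.

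We first show that $(C_1)$–$(C_4)$ imply monotone convergence. Consider one iteration from $x\in(x^*,x_0]$. Convexity gives $x^*\le y<x$. If $y=x^*$, then $F$ is affine on $[x^*,x]$, so $A=0$ and $z=x_+=x^*$. Otherwise $F(y)>0$ and $0<A<1$, since $A=0$ would make $F$ affine on $[y,x]$ and force $F(y)=0$.

The function $\psi(s)=(F'(x)/F'(s))^\sigma$ is convex and at least 1 on $(x^*,x]$. Take a supporting line at $y$:

$$\psi(s)\ge q^{-\sigma}-\mu(s-y).\tag{9}$$

Since $\psi(x)=1$, we have $\mu>0$, and the line reaches the value 1 within $(y,x]$. Put $\ell=F(y)/F'(x)$. The Newton equation and (9) give

$$\ell=\int_y^x\big(1-\psi(s)^{-1/\sigma}\big)\,\mathrm ds\ge\frac1\mu\int_1^{q^{-\sigma}}\big(1-v^{-1/\sigma}\big)\,\mathrm dv=\frac{\sigma Bq^{-\sigma}}{\mu}.\tag{10}$$

Neither $\mu$ nor $\ell$ is controlled by $A$ separately, but (10) bounds their product from below. Using (9) to the left of $y$, we obtain

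$$\omega(\tau):=\frac{F'(y-\ell\tau)}{F'(x)}\le\rho_A(\tau)\qquad\text{for }0\le\tau<T:=\frac{y-x^*}{\ell}.\tag{11}$$

Set $\omega=\rho_A$ on $[T,\infty)$ and $\varphi(\tau)=1-\int_0^\tau\omega(u)\,\mathrm du$. Then $\varphi(\tau)=F(y-\ell\tau)/F(y)$ on $[0,T]$, and $\varphi(\tau)\ge0$ exactly when $\tau\le T$.

We now omit the argument $A$. By (11), $\varphi(H)\ge g_1\ge0$, so $z=y-\ell H\in[x^*,y]$. Next, $x_+=y-\ell\,(H+K\varphi(H))$. Since $\rho_A$ decreases and $\varphi(H)\ge g_1$,

$$\varphi\big(H+K\varphi(H)\big)=\varphi(H)\left[1-K\int_0^1\omega\big(H+\theta K\varphi(H)\big)\,\mathrm d\theta\right]\ge\varphi(H)\,g_2\ge0.\tag{12}$$

Thus $x_+\in[x^*,z]$. By induction, the method is monotone and $x_n$ has a limit $\bar x\ge x^*$. The bound $x_n-x_{n+1}\ge x_n-y_n\ge F(\bar x)/F'(x_0)$ forces $\bar x=x^*$.

To see that $(C_4)$ is necessary, consider

$$F(x)=\frac{\sigma}{\sigma-1}\Big(1-(1-x)^{1-1/\sigma}\Big),\qquad x<1.\tag{13}$$

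Here $(F')^{-\sigma}=1-x$ is affine, so (9)–(11) are equalities. Moreover,

$$q^{-\sigma}=1+F(x_0)(1-x_0)^{1/\sigma-1},$$

so $A_0$ takes every value in $(0,1)$ as $x_0$ runs through $(0,1)$. If $g_1(A_0)<0$, then $z_0<x^*$. If $g_1(A_0)>0>g_2(A_0)$, then $x_1<x^*$.

In the remaining case $g_1(A_0)=0>g_2(A_0)$, keep $F$ on $[y_0,x_0]$ and make the line $(F')^{-\sigma}$ slightly steeper to the left of $y_0$. The new function has a zero because $\sigma>1$, and it satisfies $(C_1)$–$(C_3)$. In the formulas for its first iteration, $B$ is replaced by a slightly larger number. This gives $g_1>0>g_2$, so monotonicity fails again. We have proved:

**Theorem 2.** *Let $\sigma>1$ and let $H,K$ be nonnegative weights. Method (1) is monotone for all $F$ and $x_0$ satisfying $(C_1)$–$(C_3)$ if and only if $(C_4)$ holds. In that case, $x_n\to x^*$.*

We next verify $(C_4)$ for $H=H_d$, $K=K_d$ and $\sigma=14+3d$. The main estimate is

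$$K\rho_A(H)<1\qquad(0<A<1).\tag{14}$$

Put $P=q^{d+1}$, $E=P-2A$ and $\varepsilon=\frac12A^2E$. Then $|\varepsilon|\le A^2$ and

$$qK=1+\varepsilon,\qquad qH=1+A^2\big(\tfrac14P-A\big)=\tfrac12(2+\varepsilon-A^3).\tag{15}$$

If $E\le0$, then (14) follows from $\rho_A(H)<q$. Assume therefore that $E>0$, so that $0<E\le1-3A$.

We claim that $K\rho_A(h)<1$ whenever $h,G>0$ satisfy

$$Bh\ge\tfrac12A^2G\qquad\text{and}\qquad G-E>\tfrac{\sigma-1}{4}A^2GE.\tag{16}$$

Indeed, (16) gives $\frac1\varepsilon-\frac{\sigma-1}2>\frac1{Bh}>0$, and hence

$$(1+\varepsilon)^\sigma\le\frac{1+\frac{\sigma+1}2\varepsilon}{1-\frac{\sigma-1}2\varepsilon}=1+\frac{\sigma}{\frac1\varepsilon-\frac{\sigma-1}2}<1+\sigma Bh.$$

For the first inequality, both sides equal 1 at $\varepsilon=0$, and their logarithmic derivatives on $[0,\frac2{\sigma-1})$ are $\sigma/(1+\varepsilon)$ and $\sigma/(1+\varepsilon-\frac{\sigma^2-1}4\varepsilon^2)$. The claim now follows from (15).

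The weight $A-u$ on $[0,A]$ has mass $A^2/2$ and mean $A/3$. Jensen's and Bernoulli's inequalities therefore give

$$B\ge\tfrac12A^2\big(1-\tfrac A3\big)^{12+3d}\ge\tfrac12A^2q^{d+4}.\tag{17}$$

So the first inequality in (16) holds for $h=H$ and $G=q^{d+4}H$. By (15), $G\le Pq^2(1+\frac14A^2)\le P$ and

$$G-E=2A(1-P)+PA^2+PA^2q^2\big(\tfrac14P-A\big).$$

Bernoulli's inequality yields $1-P\ge(d+1)AP$ and $q^2P\ge1-(d+3)A$. Hence

$$\begin{aligned}
G-E&\ge\tfrac14PA^2\big[13+8d-(d+7)A\big]\\
&>\tfrac14PA^2(13+3d)(1-3A)\\
&\ge\tfrac{\sigma-1}4A^2GE.
\end{aligned}$$

This proves (16), and therefore (14).

Finally, convexity of $\rho_A$, together with (14) and (15), gives

$$\int_0^H\rho_A(\tau)\,\mathrm d\tau<\frac H2\Big(q+\frac1K\Big)=1+\frac{\varepsilon^2-A^3(2+\varepsilon)}{4(1+\varepsilon)}<1,$$

because $\varepsilon^2\le A^4$ and $2+\varepsilon>1$. Thus $g_1>0$, and $g_2\ge1-K\rho_A(H)>0$. Theorem 2 and Note 2 lead to the main convergence result.

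**Theorem 3.** *Let $d\ge0$, and assume $(C_1)$–$(C_3)$ with $\sigma\le14+3d$. Then method (1) with weights (3) is monotone and converges to $x^*$. In particular, Wang's method has this property under $(C_1)$ and $(C_2)$ whenever $(F')^{-14}$ is convex on $(x^*,x_0]$.*

Wang's coefficients were chosen to raise the local order. They are also the largest ones compatible with monotonicity.

**Proposition 1.** *Let $1<\sigma\le14$ and $\alpha,\beta\ge0$. Method (1) with weights (2) is monotone for all $F$ and $x_0$ satisfying $(C_1)$–$(C_3)$ if and only if $\alpha\le\frac54$ and $\beta\le\frac32$.*

**Proof.** Take $F(x)=x+x^2$ and a small $x_0>0$. If $\alpha>\frac54$, then $z_0<0$ by (7). If $\alpha\le\frac54$, then $z_0>0$ by (7) and Theorem 1, and $\beta>\frac32$ gives $x_1<0$.

For sufficiency, we may take $\sigma=14$. We have $1+A\le H\le H_0$ and $K\le K_0$. Hence $g_1>0$, and it remains to prove $K_0\rho_A(1+A)<1$. As above, only $E=1-3A>0$ needs attention.

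Put $h=1+A$ and $G=(1+A)(1-A/3)^{12}\le1$. The first inequality in (16) follows from (17). Taylor's formula gives $(1-A/3)^{12}\ge1-4A+\frac{22}3A^2-\frac{220}{27}A^3$. For $A<\frac13$, it follows that

$$G-E\ge A^2\big(\tfrac{10}3-\tfrac{22}{27}A-\tfrac{220}{27}A^2\big)\ge A^2\big(\tfrac{10}3-4A\big)>\tfrac{13}4A^2GE.$$

So (16) holds, and Theorem 2 applies. $\square$

**Remark 1.**

(i) For $F\in C^3$, condition $(C_3)$ is equivalent to $F'F'''\le(\sigma+1)(F'')^2$, since

$$\big((F')^{-\sigma}\big)''=\sigma(F')^{-\sigma-2}\big((\sigma+1)(F'')^2-F'F'''\big).$$

(ii) Theorem 3 remains true if the last substep is repeated any fixed number of times with the same $A_n$ and $F'(x_n)$. Indeed, for $H\le\tau\le T$, the calculation (12) gives $\varphi(\tau+K\varphi(\tau))\ge\varphi(\tau)(1-K\rho_A(H))\ge0$.

## 4. Sharpness of the Conditions

Beyond the threshold, convergence itself can fail. Let $\sigma>14+3d$. By Note 2, we may assume $\sigma<20+3d$.

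Choose a positive, convex, non-increasing $\psi_0\in C^\infty(\mathbb R)$ that equals $1-x$ for $x\le\frac12$ and is constant for $x\ge1$. Put $F_0(x)=\int_0^x\psi_0(s)^{-1/\sigma}\,\mathrm ds$, and let $\Phi_0$ be its iteration map with weights (3). At the zero, $c_2>0$ and $\kappa=\sigma+1$ satisfies (8). By Theorem 1, we can fix a small $x_0>0$ such that

$$x_1=\Phi_0(x_0)<0<z_0<y_0<x_0,\qquad\Phi_0(x_1)<x_0.$$

Choose a convex, non-increasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $[x_1/2,\infty)$, $\chi(x_1)>0$ and $|\chi'|\le1$. For $M\ge0$, define

$$F_M(x)=\int_0^x\big(\psi_0(s)+M\chi(s)\big)^{-1/\sigma}\,\mathrm ds.$$

On all of $\mathbb R$, we have $F_M'>0$, $F_M''\ge0$, and $(F_M')^{-\sigma}$ convex. Since $F_M=F_0$ on $[x_1/2,\infty)$, the iteration map $\Phi_M$ satisfies $\Phi_M(x_0)=x_1$ for every $M$. Also, $\Phi_M(x_1)$ is continuous in $M$.

Let $M\to\infty$, and write $\asymp$ for comparability up to positive constants independent of $M$. Then $\delta:=F_M'(x_1)\asymp M^{-1/\sigma}$, while

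$$|F_0(x_1/2)|\le-F_M(x_1)\le|F_0(x_1)|.$$

In the iteration from $x_1$, we obtain successively

$$y_1\asymp F_M(y_1)\asymp-A_1\asymp\delta^{-1},\qquad H_d(A_1)\asymp K_d(A_1)\asymp\delta^{-2-d},\qquad -z_1\asymp\delta^{-4-d}.$$

For large $M$, we have $\psi_0+M\chi\le3M|z_1|$ on $[z_1,0]$. Thus $-F_M(z_1)\ge(3M|z_1|)^{-1/\sigma}|z_1|$, and for some $C>0$,

$$\Phi_M(x_1)\ge|z_1|\Big(C\,\delta^{-2-d+(4+d)/\sigma}-1\Big)\longrightarrow+\infty.$$

The intermediate value theorem supplies an $M$ with $\Phi_M(x_1)=x_0$. This establishes:

**Theorem 4.** *Let $d\ge0$ and $\sigma>14+3d$. There is a convex $F\in C^\infty(\mathbb R)$, with $F(0)=0$, $F'>0$ and $(F')^{-\sigma}$ convex, for which method (1) with weights (3) has a cycle of period two through some $x_0>0$. In particular, for Wang's method the constant 15 in $F'F'''\le15(F'')^2$ cannot be increased.*

No other processing of the same data gives an eighth-order method that is monotone under convexity alone.

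**Proposition 2.** *Let $y$ be the Newton point of $x$. Suppose a deterministic rule selects $z$ from $x,F(x),F'(x),F(y),F'(y)$, and then selects $x_+$ from these data and $F(z)$. Assume that $x^*\le z\le y$ and $x^*\le x_+$ for every convex $F\in C^1(\mathbb R)$ with $F'>0$ and a zero $x^*<x$. Then, for every such $F$ of class $C^2$ with $F''>0$,*

$$\liminf_{x\downarrow x^*}\frac{x_+-x^*}{(x-x^*)^6}\ge c_2^5>0,\qquad c_2=\frac{F''(x^*)}{2F'(x^*)}.$$

**Proof.** Let $x^*=0$. Replacing $F$ by its tangent line to the left of $y$ preserves the data that determine $z$. Hence

$$z\ge y-F(y)/F'(y)=(c_2^3+o(1))x^4.$$

If $z=y$, the same replacement gives this lower bound for $x_+$, which suffices.

Otherwise, let $0<s<F[z,y]$, where brackets denote divided differences. Since $F[z,y]<F'(y)$, there is a continuous non-decreasing function on $[z,y]$ with end values $s$ and $F'(y)$ and mean $F[z,y]$. Use it as the new derivative on $[z,y]$, use the constant $s$ to the left of $z$, and keep $F$ on $[y,\infty)$. All the data are preserved, so $x_+\ge z-F(z)/s$. Letting $s\uparrow F[z,y]$ gives

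$$x_+\ge z-\frac{F(z)}{F[z,y]}=\frac{F[0,z,y]}{F[z,y]}\,zy\ge(c_2^5+o(1))x^6.\qquad\square$$

For systems, the rectangle of Proposition 1 shrinks and no longer contains Wang's coefficients. Inequalities below are entrywise. The sufficiency proof follows the classical monotone Newton argument [10, Chapter 13].

**Proposition 3.** *Let $m\ge2$ and $\alpha,\beta\ge0$. Consider $C^1$ maps $F$ from a box $[x^*,x_0]\subset\mathbb R^m$ to $\mathbb R^m$ such that $F(x^*)=0\le F(x_0)$, $F'(u)^{-1}\ge0$, and $F'(u)\le F'(v)$ for $u\le v$. If $\alpha,\beta\le1$, method (1) with weights (2) is monotone and converges to $x^*$ for all such maps. Otherwise, monotonicity fails for a quadratic map in this class.*

**Proof.** For $u\le v$ in the box,

$$F'(u)(v-u)\le F(v)-F(u)\le F'(v)(v-u).\tag{18}$$

Hence $F(x)\ge0$ implies $x^*\le y\le x$ and $F(y)\ge0$. Both $A$ and $\tilde A=(F'(x)-F'(y))F'(x)^{-1}$ are then nonnegative.

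Let $0\le\gamma\le1$ and $R(t)=(1-\gamma)t^2+\gamma t^3$. Suppose $x^*\le v\le y$ and $F(v)\ge0$, and put $w=v-(I+A+\gamma A^2)F'(x)^{-1}F(v)$. Then $w\le v$, and (18) with $F'(v)\le F'(y)$ gives, in turn,

$$w-x^*\ge R(A)(v-x^*)\ge0,\qquad F(w)\ge R(\tilde A)F(v)\ge0.$$

Applying this with $\gamma=\alpha$ and $\gamma=\beta$ proves monotonicity. Since $x_n-y_n\to0$, the limit $\bar x$ is a zero. By (18), $F'(x^*)(\bar x-x^*)\le0$, so $\bar x=x^*$.

Conversely, take $F(u,v)=(u,\ v-u+uv)$, $x^*=0$ and $x_0=(t,t)$ with $0<t<1$. The hypotheses hold. With $a=t/(1+t)$, direct calculation gives

$$y_0=(0,ta),\qquad z_0=a^2(1-\alpha+\alpha a)\,y_0,\qquad x_1=a^2(1-\beta+\beta a)\,z_0.$$

For small $t$, the point $z_0$ has a negative entry if $\alpha>1$, and $x_1$ has one if $\alpha\le1<\beta$. For $m>2$, append identity coordinates. $\square$

## 5. Polynomial Equations

For polynomials, the hypotheses of Theorem 3 follow from the location of the zeros. Coefficient inequalities for complex numbers in a sector were studied by Monov [11]. We prove the form needed here directly.

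**Proposition 4.** *Let $d\ge0$ and $0\le\vartheta<\pi/2$. Consider the monic real polynomials that have a real zero $x^*$ and all of whose zeros lie in*

$$\{x^*-re^{i\phi}:\ r\ge0,\ |\phi|\le\vartheta\}.$$

*Method (1) with weights (3) is monotone and converges to $x^*$, for all these polynomials and all $x_0>x^*$, if and only if*

$$\cos^2\vartheta\ge\frac1{40+8d}.$$

*For Wang's method, the limiting half-angle is $\arccos(1/\sqrt{40})\approx80.9^\circ$.*

**Proof.** Assume the inequality, put $\lambda=10+2d$, and fix $x>x^*$. For each zero $\zeta$, we have $|\arg(x-\zeta)|\le\vartheta$. Grouping conjugate zeros shows that

$$F(x+t)/F(x)=1+a_1t+a_2t^2+a_3t^3+\cdots$$

is a product of factors $1+bt+rt^2$ with $b>0$ and $0\le r\le\lambda b^2$. In particular, $a_1>0$ and all $a_j\ge0$, which gives $(C_1)$ and $(C_2)$. We claim that every such product satisfies

$$a_2\le\lambda a_1^2,\qquad a_3\le a_1a_2,\qquad a_1a_3\le\lambda a_2^2.$$

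This holds for the empty product. One more factor changes the coefficients to

$$\tilde a_1=a_1+b,\qquad\tilde a_2=a_2+ba_1+r,\qquad\tilde a_3=a_3+ba_2+ra_1.$$

The first two inequalities persist on expanding. For the third, $(\lambda b^2-r)(\lambda a_1^2-a_2)\ge0$ gives $b^2a_2+ra_1^2\le\lambda b^2a_1^2+ra_2/\lambda$. Therefore

$$\tilde a_1\tilde a_3\le\lambda a_2^2+\lambda b^2a_1^2+2ba_1a_2+ra_2/\lambda+bra_1\le\lambda\tilde a_2^2.$$

The claim yields $F'F'''\le\frac32\lambda(F'')^2=(15+3d)(F'')^2$, and Theorem 3 applies.

Conversely, $F(x)=x(x^2+2x\cos\phi+1)$ has zeros $0$ and $-e^{\pm i\phi}$, and $\kappa=3/(8\cos^2\phi)$. If the stated inequality fails, some $\phi\in(0,\vartheta]$ satisfies (8). Theorem 1 then gives $x_1<0$ for small $x_0>0$. $\square$

The case $\vartheta=0$ covers the largest zero of every real-rooted polynomial. Characteristic polynomials of nonnegative matrices need no restriction on the angle.

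**Proposition 5.** *Let $W$ be an entrywise nonnegative $m\times m$ matrix with spectral radius $x^*$, and let $F(x)=\det(xI-W)$. Wang's method converges monotonically to $x^*$ from every $x_0>x^*$.*

**Proof.** By the Perron–Frobenius theorem, $F(x^*)=0$. For $x>x^*$, the matrix $xI-W$ is a nonsingular M-matrix. Its principal minors are positive, so the coefficients of $F(x+t)=\sum_{j=0}^m b_jt^j$ are positive. This gives $(C_1)$ and $(C_2)$.

Holtz [12] proved that M-matrices satisfy Newton's inequalities: the numbers $\hat b_j=b_j/\binom mj$ obey $\hat b_j^2\ge\hat b_{j-1}\hat b_{j+1}$. For $m\ge3$, the case $j=2$ reads $F'F'''\le\frac{m-2}{m-1}(F'')^2$. For $m\le2$, we have $F'''=0$. Theorem 3 applies in both cases. $\square$

## 6. Numerical Examples

**Example 1.** The cubic (4) has $c_2=1$ and $c_3=c$. For $c\le\frac14$, its nonzero zeros are negative. For $c>\frac14$, they make an angle $\phi$ with the negative axis, where $\cos^2\phi=1/(4c)$. Proposition 4 thus gives monotone convergence from every $x_0>0$ when $c\le10+2d$.

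Table 1 lists the exact leading error coefficients. They come from Theorem 1 and from the classical values $c_2^2-c_3$ and $2c_2^2-c_3$ for the methods of Halley and Chebyshev. A negative entry means that the method steps over the zero from all small $x_0>0$.

**Table 1.** Leading error coefficients for $F(x)=x+x^2+cx^3$.

| $c$ | $\kappa$ | Halley ($t^3$) | Chebyshev ($t^3$) | Wang ($t^8$) | Weights (3), $d=1$ ($t^8$) |
|---|---|---|---|---|---|
| 1 | 1.5 | 0 | 1 | 234 | 330 |
| 9 | 13.5 | −8 | −7 | 10 | 42 |
| 11 | 16.5 | −10 | −9 | −6 | 10 |

**Example 2.** The motivating function of [7] is $F(x)=\frac13x^3\ln x+8x^5-8x^4$, with $x^*=1$. For $x\ge1$, the bounds $0\le\ln x\le x$ give

$$0<F'(x)\le40x^4,\qquad F''(x)\ge64x^3,\qquad F'''(x)\le480x^2.$$

Hence $F'F'''\le\frac{75}{16}(F'')^2$, and Wang's method converges monotonically from every $x_0>1$.

**Example 3.** For the map

$$F(u_1,u_2,u_3)=\Big(e^{u_1}-1,\ \tfrac{e-1}2u_2^2+u_2,\ u_3\Big),$$

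the convergence radius reported in [7] is $0.175791$. The method acts on each coordinate separately, and each component is increasing and convex on $[0,\infty)$ with $F_i'F_i'''\le(F_i'')^2$. Theorem 3 adds the whole nonnegative orthant to the set of guaranteed starting points.

**Example 4.** Let $Q_1=Q_2=C[0,1]$ and $F(w)=w^p-g$, where $p\ge2$ is an integer and $g>0$. Start from a positive $w_0$ with $w_0^p\ge g$. The method acts pointwise, and the scalar quotient $F'F'''/(F'')^2$ equals $(p-2)/(p-1)$. By Theorem 3, Wang's iterates decrease pointwise to $g^{1/p}$. By Dini's theorem, they converge in norm.

## 7. Conclusions

Among the conditions "$(F')^{-\sigma}$ is convex", the one with $\sigma=14$ is the weakest that makes Wang's method converge from every point to the right of the zero of an increasing convex function. It involves only the first derivative and places no bound on the initial error. The weights (3) raise the exact threshold to $14+3d$ without lowering the order or adding evaluations. For any other nonnegative weights, Theorem 2 reduces monotonicity to two inequalities in one variable. The scalar setting matters: for the systems of Proposition 3, nonnegative coefficients in (2) guarantee monotonicity exactly when $\alpha,\beta\le1$.
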